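# HOW FAR CAN SCALE TRADE FOR TIME IN A RELU RANDOM SUBSPACE MODEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much larger a model can a small one imitate by training for longer? In the random subspace model with a smooth loss there is no limit: under gradient flow, two large scales with the same bounded product of scale and time learn nearly the same function, whatever their ratio. We show that this fails when the loss is the squared error of a fixed ReLU MLP. We compare two runs of full-batch gradient descent that share a learning rate $\eta$ and a random initialization, at a large scale $p_1$ and a multiple $p_2\ge 2p_1$, with $\eta p_2\le1$. For every MLP with biases and at least two first-layer units, and every training set of two or more distinct inputs, the expected gap between the outputs is at least a constant times
$$\min\{1,\ \eta^{-1}p_1^{-3/2}+\eta p_2\}.$$
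This order is attained with one hidden layer and orthogonal bias-augmented inputs. Hence scale $p$ can imitate only scales $o(p^{3/2})$, and the exponent is sharp. Under gradient flow the gap does not vanish at all. With at least three hidden layers, all of width at least three, it vanishes at no learning rate in the stated range. The constants depend on the network, the data, and the initial distribution, whose support must be large enough.

## 1 INTRODUCTION

*When Does Scale Trade for Time?* (Anonymous, 2027) proves a scale-time equivalence for models trained in a random $p$-dimensional subspace. Suppose the loss and its gradient are Lipschitz. Then gradient flow at scale $p$ and time $t$ stays within $O(p^{-1/2})$ of a single trajectory evaluated at $pt$, as long as $pt$ is bounded. The error between two scales does not grow with their ratio, so a small model trained for long predicts an arbitrarily larger one trained briefly.

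The experiments of that paper use ReLU networks and a fixed learning rate, and its theorem covers neither. Both extensions may look routine, since a ReLU loss is smooth almost everywhere and small steps usually approximate the flow. We show that the theorem is false for ReLU losses, and we find the best rate that can replace it. **Our results concern the random subspace model with a ReLU loss. They do not contradict experiments that vary the width of a network.**

**A limit on the tradeoff.** Two errors compete. If the learning rate is small, the randomness of the subspace revives dead units in the smaller model. If it is large, the larger model takes coarse steps. Both errors occur for essentially every MLP and training set (Theorem 3.1), and in the orthogonal one-hidden-layer case there are no others (Theorem 3.2). They can both be small only when $p_2\ll p_1^{3/2}$ (Corollary 3.3).

**Depth and averaging.** With three or more hidden layers, a third error removes this remaining range (Theorem 3.4). A two-parameter example shows that the effect can be large and can survive averaging over seeds (Proposition 4.1).

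Table 1: **What is proved.** Section 3 gives the assumptions and defines the gap $D$.

| Setting | Result | Where |
|---|---|---|
| ReLU MLP, gradient flow | the gap does not vanish | Thm. 3.1 |
| ReLU MLP, gradient descent | $D\gtrsim\min\{1,\eta^{-1}p_1^{-3/2}+\eta p_2\}$ | Thm. 3.1 |
| One hidden layer, orthogonal inputs | matching upper bound | Thm. 3.2 |
| Same, best learning rate | $D\asymp\min\{1,p_2^{1/2}p_1^{-3/4}\}$ | Cor. 3.3 |
| At least three hidden layers, widths $\ge3$ | $D\asymp1$ | Thm. 3.4 |
| Failure at typical initializations of wide networks | *Not claimed* | — |

## 2 RELATED WORK

**Scale and time.** Training in random subspaces is due to Li et al. (2018). Scale-time equivalence is studied by Boopathy & Fiete (2024) and Anonymous (2027), whose Theorem 3.1 and Corollary 3.2 are the closest results to ours. For smooth mean-field networks, Glasgow & Bruna (2026) and Wang & Yang (2027) study the width needed to follow the limit for all time. The obstruction in the latter work appears at times that diverge with width. Ours appears within a bounded amount of training.

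**Non-smooth training dynamics.** ReLU gradient flows are known to be non-unique (E & Wojtowytsch, 2020; Lyu et al., 2021). The idea that a vanishing perturbation selects among non-unique solutions is classical (Bafico & Baldi, 1982). We take the orthogonal setting from Boursier et al. (2022). Elkabetz & Cohen (2021) bound the distance between descent and flow for twice differentiable losses. Li et al. (2026) show that the position of an activation change within the step grid affects finite-difference sensitivities, through jumps that vanish with the step size. We use the same position, and show that it can change the learned function by a constant. Our contribution is the quantitative law relating scale and learning rate, and its validity for arbitrary training sets.

## 3 THE RANGE OF SCALE-TIME EQUIVALENCE

### 3.1 The random subspace model with a ReLU loss

**Setup.** Let $f_\alpha:\mathbb R^d\to\mathbb R^q$ be an MLP with $H\ge1$ hidden layers, activation $\sigma(z)=z^+$, an affine output layer, and biases in every layer. The vector $\alpha\in\mathbb R^r$ collects its parameters. For $n\ge2$ distinct inputs $x_i$ and arbitrary labels $y_i$, let
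$$L(\alpha)=\frac1{2n}\sum_{i=1}^n\|f_\alpha(x_i)-y_i\|^2 .$$
Gradients are computed by backpropagation with $\sigma'(0)=0$.

As in Anonymous (2027), we set $\alpha=K(R\theta+\beta_0)$, where $R\in\mathbb R^{P\times p}$ has i.i.d. standard Gaussian entries and $P$ is as large as needed. We take $KK^\top=I_r$. Gradient descent on $\theta$ from $0$ with learning rate $\eta$ gives
$$\alpha_{k+1}=\alpha_k-\gamma M\nabla L(\alpha_k),\qquad \gamma=\eta p,\qquad M=\tfrac1pKRR^\top K^\top. \tag{1}$$
The law of $M$ is rotation invariant, and
$$\mathbb E\|M-I\|_F^2=(r^2+r)/p. \tag{2}$$
We call $s=k\gamma$ the *effective time*. By gradient flow we mean any absolutely continuous solution of $d\alpha/ds\in-M\,\partial L(\alpha)$, where $\partial L$ is the Clarke subdifferential.

**Why this model?** We fix the network and let $p$ grow. For $p\ge r$ the subspace almost surely reaches every parameter vector, and $M\to I$ as $p\to\infty$. This is the regime in which the smooth theory is strongest, and no failure can be blamed on a lack of expressiveness.

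**Comparing two scales.** Let $p_2=mp_1$ for an integer $m\ge2$, and let $0<\eta\le1/p_2$. The loss has curvature $1$ in the output bias, so rates much above $1/p_2$ are unstable. Write $\gamma_j=\eta p_j$. The two runs use independent subspaces and the same $\alpha_0$, drawn uniformly from the ball of radius $\rho$ about the origin. Their *gap* is
$$D=\mathbb E\,\min\Big\{1,\ \max_{k\gamma_2\le1}\ \max_{i\le n}\big\|f_{\alpha^{(1)}_{mk}}(x_i)-f_{\alpha^{(2)}_k}(x_i)\big\|\Big\}.$$
It compares them at equal values of scale times number of steps, over one unit of effective time. Put
$$\Phi=\min\Big\{1,\ \frac1{\eta p_1^{3/2}}+\eta p_2\Big\}.$$
Positive constants $c,C,p_0$ may depend on the network, the data and $\rho$. They never depend on $p_1,p_2,\eta$.

### 3.2 Main results

**Theorem 3.1** (Lower bound). *Suppose the first hidden layer has at least two units. For every sufficiently large $\rho$ there are $c,p_0>0$ such that, for all $p_1\ge p_0$, $m\ge2$ and $0<\eta\le1/p_2$,*
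$$D\ge c\,\Phi .$$
*For gradient flow at any scales $p_1,p_2\ge p_0$, the following holds with probability at least $c$: every pair of solutions differs by at least $c$ on a training input at a common effective time $s\le1$.*

In particular, no scale-independent trajectory approximates the flows with an error that vanishes in probability.

**Theorem 3.2** (Matching upper bound). *Suppose $H=1$ and the vectors $(x_i,1)$ are pairwise orthogonal. For every $\rho>0$ there is $C$ such that, for all $p_1\ge1$, $m\ge2$ and $0<\eta\le1/p_2$,*
$$D\le C\,\Phi .$$

The proofs are in Appendices A and B. The upper bound is proved for the parameters themselves, so it also covers test inputs in any bounded set.

**Why the exponent is 3/2.** Suppose a unit is pushed off the last training input on which it is active. Its gradient then vanishes. Under the flow it stops exactly at the kink, and under descent it overshoots by about $\eta p$. The off-diagonal entries of $M$ keep moving it, by about $p^{-1/2}$ in total. If it returns to the kink after the residual has changed sign, it revives and changes the function by a constant. The overshoot is small enough for this with probability about $p^{-1/2}/(\eta p)$. It is therefore the finite step that protects the equivalence.

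**Corollary 3.3** (The range of the tradeoff). *Under the assumptions of Theorem 3.1,*
$$\inf_{0<\eta\le1/p_2}D\ \ge\ c\,\min\Big\{1,\ \big(p_2/p_1^{3/2}\big)^{1/2}\Big\}.$$
*Under the assumptions of Theorem 3.2, the reverse inequality holds with $C$ in place of $c$.*

*Proof.* The two terms in $\Phi$ have product $p_2/p_1^{3/2}$. They are equal at $\eta=p_1^{-3/4}p_2^{-1/2}$, which is at most $1/p_2$ when $p_2\le p_1^{3/2}$. In the other case use $D\le1$. ∎

Even for a doubling of scale, the best possible error is thus of order $p^{-1/4}$, compared with $p^{-1/2}$ in the smooth theory. Reaching it requires $\eta\asymp p^{-5/4}$.

### 3.3 When is the range empty?

Theorem 3.2 shows that no larger lower bound holds for all networks. For deep networks, however, a larger one does hold.

**Theorem 3.4** (Deep networks; proof in Appendix C). *Suppose $H\ge3$ and every hidden layer has at least three units. For every sufficiently large $\rho$ there are $c,p_0>0$ such that $D\ge c$ for all $p_1\ge p_0$, $m\ge2$ and $0<\eta\le1/p_2$.*

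The new mechanism is a unit in an earlier layer that oscillates across its own kink. It perturbs the dead unit by an amount proportional to the step, and so comparable to the overshoot. Revival then depends on where the death fell within the step grid, and the two scales have different grids.

**Remark 3.5** (On the initialization). The lower bounds use only that the density of $\alpha_0$ is bounded below on a fixed ball. They therefore hold for every nondegenerate Gaussian initialization of the weights and biases.

## 4 AN EXAMPLE THAT SURVIVES AVERAGING

The gap $D$ compares individual runs, whereas experiments usually report averages over seeds. The threshold $p\asymp\eta^{-2/3}$ can appear in such averages too. Fit $f(x)=\sigma(ux)+b$ to the points $(1,1)$ and $(0,-1)$ with the loss
$$L(u,b)=\tfrac12(u^++b-1)^2+\tfrac12(b+1)^2 .$$
Run (1) from $(u_0,b_0)$ uniform on $(0,\frac1{10})\times(3,4)$.

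**Proposition 4.1** (Proof in Appendix D). *There is a constant $S$ with the following property. Let $L_*$ be the loss after $\lfloor S/(\eta p)\rfloor$ steps, and let $p\to\infty$ with $\eta p\to0$.*

- *If $\eta p^{3/2}\to0$, then $\Pr(L_*\le0.01)\to\frac12$ and $\Pr(L_*\ge1)\to\frac12$.*
- *If $\eta p^{3/2}\to\infty$, then $\Pr(L_*\ge1)\to1$.*

At one small learning rate and equal effective time, models with $1\ll p\ll\eta^{-2/3}$ fit the data half of the time. Larger models, with $\eta^{-2/3}\ll p\ll\eta^{-1}$, almost never do. The change occurs far below the stability limit $p\asymp\eta^{-1}$.

## 5 DISCUSSION

**Limitations.** (1) The general lower bounds come from small sets of initializations of positive volume, so their constants may be tiny for large networks. (2) The matching upper bound needs one hidden layer and orthogonal inputs. For other one-hidden-layer problems, and for two hidden layers, we prove only Theorem 3.1. (3) We treat squared loss, full-batch descent and $KK^\top=I$.

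**Outlook.** Minibatch noise does not move a dead unit directly, but it changes the overshoot with which the unit dies. It would be useful to know whether the exponent $3/2$ persists under SGD, and whether deep networks retain an equivalence in distribution when $\eta^{-2/3}\ll p\ll\eta^{-1}$.

## A PROOF OF THEOREM 3.1

Write $\varepsilon=p^{-1/2}$ and $\varepsilon_j=p_j^{-1/2}$, so that $\Phi=\min\{1,\varepsilon_1/\gamma_1+\gamma_2\}$. Matrix norms are operator norms.

### A.1 The step-size term

**Lemma A.1.** *For large $\rho$ and $p_1$, there is $C_1$ such that $D\ge c\gamma_2$ whenever $\gamma_2\ge C_1\varepsilon_1$.*

*Proof.* Let $\bar y$ be the mean label and $b$ the output bias. Restrict $\alpha_0$ to a small ball about a point with zero weights, hidden biases $-1$, and $\|b-\bar y\|=2$. By (2), with probability at least $1/2$ both matrices satisfy $\|M_j-I\|\le C\varepsilon_1$.

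While all hidden units are off, the output is $b$ and the only nonzero part of the gradient is $b-\bar y$. Up to effective time $1$, the other parameters then move by $O(\varepsilon_1)$, so the units stay off. In each run,
$$b_k-\bar y=(I-\gamma M_{bb})^k(b_0-\bar y)=(1-\gamma)^k(b_0-\bar y)+O(\varepsilon_1).$$
Take $k=\lfloor1/\gamma_2\rfloor$. Since $(1-\gamma_2/m)^m\ge(1-\gamma_2/2)^2=1-\gamma_2+\gamma_2^2/4$,
$$(1-\gamma_1)^{mk}-(1-\gamma_2)^k\ge \frac{k\gamma_2^2}{4}(1-\gamma_2)^{k-1}\ge\frac{\gamma_2}{8e}.$$
So the outputs differ by at least $\gamma_2/(8e)-C\varepsilon_1$, with probability bounded below. ∎

### A.2 Reversal points

We look for a point $\bar\alpha$ and orthonormal coordinates $\alpha=(u,v)\in\mathbb R\times\mathbb R^{r-1}$, with $\bar\alpha=(0,\bar v)$, that satisfy three conditions.

(i) Near $\bar\alpha$, only one activation on the training set changes state. This *gate* belongs to the input $x_1$ and is on exactly when $u>0$. The training outputs are polynomials in $(u^+,v)$.

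(ii) At $\bar\alpha$, $f(x_1)=y_1$ and $\partial_uf(x_1)=\kappa\mathbf e_1$ with $\kappa>0$. Derivatives here refer to the polynomials in (i).

Locally $L=F(u^+,v)$ for a polynomial $F$. Put $\psi=-\partial_uF$, $g=-\nabla_vF$ and $\bar g=g(\bar\alpha)$. Then $\psi=\frac1n\langle y_1-f(x_1),\partial_uf(x_1)\rangle$ vanishes at $\bar\alpha$. The last condition says that training turns this force from negative to positive.

(iii) $\mu:=\langle\nabla_v\psi(\bar\alpha),\bar g\rangle>0$.

We call such an $\bar\alpha$ a *reversal point*. By (ii),
$$\mu=\frac{\kappa}{n^2}\sum_{i\ge2}\sum_{l\le q}\big(f_l(x_i)-y_{il}\big)\big\langle\nabla_vf_1(x_1),\nabla_vf_l(x_i)\big\rangle. \tag{3}$$

**Lemma A.2.** *Every network and training set in Theorem 3.1 has a reversal point.*

*Proof.* Label the inputs so that $x_1$ has the largest norm. A large multiple $\chi(x)$ of $\langle x_1,x_1-x\rangle$ satisfies $\chi(x_1)=0$ and $\chi(x_i)\ge2$ for $i\ge2$. Let two first-layer units compute $z=\sigma(-\chi)$ and $z_0=\sigma(\chi-1)$.

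*Route* the sum $z+\omega z_0$ to the first output. By this we mean passing it through one unit with bias $1$ in each remaining hidden layer, if any, with all further weights on this path equal to $1$. Set all other weights to $0$ and all other hidden biases to $-1$. Choose the output bias so that $f(x_1)=y_1$. Choose $\omega>0$ so large that $f_1(x_i)>y_{i1}$ for all $i\ge2$.

Let $u$ be the pre-activation of $z$ on $x_1$, divided by $\kappa=\|(x_1,1)\|$. Every other pre-activation is nonzero, so (i) and (ii) hold.

In (3), the terms with $l\ne1$ vanish, because $\nabla_vf_l$ is supported on the weights and bias of output $l$. For $l=1$, the vector $\nabla_vf_1(x_1)$ vanishes on the first layer. On later layers both gradients have nonnegative entries, and both equal $1$ at the first output bias. Each inner product is therefore at least $1$, and $\mu>0$. ∎

### A.3 Dynamics near a reversal point

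Let $\tau>0$ be a small constant. Constants in $O(\cdot)$ do not depend on $\tau$. We fix $\tau$ last, after which $c$ and $p_0$ may depend on it. Assume
$$\gamma\le\tau^4,\qquad\|M-I\|\le\tau^4,\qquad u_0\in J:=[\tfrac12\mu\tau^2,\mu\tau^2],\qquad\|v_0-(\bar v-2\tau\bar g)\|\le\tau^2. \tag{4}$$
For large $\rho$, these initializations have positive probability.

Index a run by effective time and interpolate linearly. Then $\dot\alpha_s=M(\vartheta_s\psi,g)$, where $\vartheta_s=\mathbf 1[u>0]$, and $\psi,g$ are evaluated at $(u^+,v)$, all at the latest iterate. Gradient flow is the case $\gamma=0$, with $\vartheta_s\in[0,1]$ allowed when $u_s=0$.

On $[0,5\tau]$ the speed is $O(1)$, so $\alpha_s=\bar\alpha+O(\tau)$. Hence $\psi=O(\tau)$ and $g=\bar g+O(\tau)$. Integrating gives
$$u_s=O(\tau^2),\qquad v_s=\bar v+(s-2\tau)\bar g+O(\tau^2). \tag{5}$$
Expanding $\psi$ at $\bar\alpha$ now gives $\psi=\mu(s-2\tau)+O(\tau^2)$, and so
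$$\dot u_s=\vartheta_s\big(\mu(s-2\tau)+O(\tau^2)\big)+N_s,\qquad N_s=\langle M_{uv},g\rangle=O(\|M-I\|). \tag{6}$$

We say that a run *revives* if $u_s>0$ on $[3.2\tau,5\tau]$, and that it *stays dead* if $u_s\le0$ on $[4\tau,5\tau]$.

**Lemma A.3** (Separation). *Suppose two runs satisfy (4) and have the same initialization. If one revives and the other stays dead, their outputs on $x_1$ differ by at least $\kappa\mu\tau^2/2$ throughout $[4\tau,5\tau]$.*

*Proof.* On this interval, (6) shows that the first run has $u_s\ge\frac12(2^2-1.2^2)\mu\tau^2-O(\tau^3)\ge\mu\tau^2$. By (5), the arguments of $g$ in the two runs differ by $O(\tau^2)$ at all times. Their $v$-coordinates therefore differ by $O(\tau^3)$. So their first outputs on $x_1$ differ by $\kappa u_s+O(\tau^3)$. ∎

For $\gamma>0$, a run *dies* at the first step with $u\le0$, and its *depth* is the value of $-u$ at that step. Call a step $k$ *admissible* if $k\gamma\in[0.3\tau,0.5\tau]$. There are at least $\tau/(10\gamma)$ admissible steps.

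**Lemma A.4** (Depth at death). *Fix $\gamma>0$, $M$ and $v_0$ as in (4). For admissible steps $k$ and their predecessors there are points $\zeta_k\in J$ with*
$$\zeta_k=\mu\big(2\tau k\gamma-\tfrac12(k\gamma)^2\big)+O(\tau^3).$$
*For admissible $k$ they satisfy $1.4\le(\zeta_k-\zeta_{k-1})/(\mu\tau\gamma)\le1.8$. A run with $u_0\in(\zeta_{k-1},\zeta_k]$ dies at step $k$, with depth $(1+O(\tau))(\zeta_k-u_0)$.*

*Proof.* Let $U_k(u_0)$ be the $u$-coordinate after $k$ steps of the polynomial map $\alpha\mapsto\alpha-\gamma M\nabla F(\alpha)$. A run follows this map until it dies. The derivation of (5) and (6) applies to the map, with $\vartheta=1$, and each step has Jacobian matrix $I+O(\gamma)$. So for $s=k\gamma\le\tau$,
$$U_k=u_0-\mu(2\tau s-\tfrac12s^2)+O(\tau^3),\qquad U_k'=1+O(\tau),$$
$$U_{k-1}-U_k=\gamma\big(\mu(2\tau-s)+O(\tau^2)\big)>0.$$
For admissible $k$ we have $2\tau s-s^2/2\in[0.555\tau^2,0.875\tau^2]$ and $2\tau-s\in[1.5\tau,1.7\tau]$. Taking $\zeta_k$ to be the zero of $U_k$ in $J$ gives all the claims. ∎

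### A.4 The effect of the subspace

For $\lambda\ne0$, let $E_\lambda$ be the event
$$\|M-I\|\le\tau^4,\qquad\Big\|\frac{M_{uv}}{\varepsilon}-\frac{\lambda\bar g}{\|\bar g\|^2}\Big\|\le\frac{|\lambda|}{200\|\bar g\|}.$$
By the central limit theorem, $M_{uv}/\varepsilon$ converges in law to $\mathcal N(0,I_{r-1})$. Together with (2), this bounds $\Pr(E_\lambda)$ below for fixed $\lambda$ and large $p$. On $E_\lambda$ we have $N_s/(\lambda\varepsilon)\in[0.99,1.01]$ for $s\le5\tau$.

**Lemma A.5.** *Assume (4).*

*(a) On $E_{-1}$, the run stays dead.*

*(b) If $0\le\gamma\le\varepsilon$, then on $E_{8\mu}$ the run revives.*

*(c) If $\gamma>\varepsilon$, then on $E_{\mu/3}$, for each $v_0$, the run revives for a set of $u_0\in J$ of length at least $0.003\,\mu\tau^2\varepsilon/\gamma$.*

*Proof.* (a) Here $N_s<0$, so (6) gives $\dot u<0$ on $[0,1.5\tau]$. If $u_\tau$ were positive, the gate would have been on throughout $[0,\tau]$. That would give $u_\tau=u_0-1.5\mu\tau^2+O(\tau^3)<0$, a contradiction. So $u<0$ just after time $\tau$. The gate then stays off, and $u$ keeps decreasing.

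(b) Here $N_s>0$. For $\gamma>0$, the coordinate $u$ can decrease only in a step that starts from $u>0$, and then by at most $3\mu\tau\gamma$. For the flow, $u$ increases whenever it is negative. In both cases $u_s\ge-3\mu\tau\varepsilon$. For $s\ge2.5\tau$, (6) gives $\dot u\ge N_s\ge7.9\mu\varepsilon$. Hence $u_s>0$ from time $3\tau$ on.

(c) Let $\lambda=\mu/3$. Suppose the run dies at an admissible step with depth in $[2.3\lambda\varepsilon\tau,\,2.4\lambda\varepsilon\tau]$. With the gate off, $\dot u=N_s$, so $u$ returns to $0$ at a time in
$$\big[(0.3+2.3/1.01)\tau,\ (0.5+2.4/0.99)\tau\big]\subset[2.5\tau,3\tau].$$
After that $\dot u\ge N_s>0$, so the run revives.

These depths are below $0.8\mu\tau\gamma$. By Lemma A.4, for each admissible $k$ they occur on a subinterval of $(\zeta_{k-1},\zeta_k]$ of length at least $0.09\lambda\varepsilon\tau$. Summing over $k$ gives the claim. ∎

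### A.5 Conclusion

Suppose $\gamma_2\le\tau^4$. Apply Lemma A.5(b) or (c) to the first run, and Lemma A.5(a) to the second. The two matrices are independent of each other and of $\alpha_0$, and $[4\tau,5\tau]$ contains a multiple of $\gamma_2$. Lemma A.3 therefore gives
$$D\ge c\min\{1,\varepsilon_1/\gamma_1\}. \tag{7}$$
With $\gamma_1=\gamma_2=0$, the same argument proves the statement about gradient flow, since parts (a) and (b) hold for every solution.

Take $p_0$ so large that $C_1\varepsilon_1\le\tau^4$. If $\gamma_2>\tau^4$, Lemma A.1 gives $D\ge c$. If $\gamma_2<C_1\varepsilon_1$, then (7) gives $D\ge c$. In the remaining case both bounds apply, and their average gives $D\ge c\Phi$. ∎

## B PROOF OF THEOREM 3.2

Complete the normalized vectors $(x_i,1)$ to an orthonormal basis, and express each hidden unit's incoming weights and bias in it. Let $G$ be the set of coordinates along the vectors $(x_i,1)$. Then
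$$L(\alpha)=F(\alpha^+),$$
where $F\ge0$ is a polynomial and $\alpha^+$ takes the positive part of the coordinates in $G$.

We use only this form of the loss, and that $\alpha_0$ has bounded density and bounded support. We work up to any fixed effective time $S$. Put $\psi=-\nabla F$. Condition on $M$, write $\delta=\|M-I\|$, and assume $\delta\le\gamma\le\gamma_*$ for a small constant $\gamma_*$.

**Step 1: an iteration without revival.** Call a coordinate *dead* if it lies in $G$ and is nonpositive, and *live* otherwise. Regard $\mathbb R^\Lambda$ as a coordinate subspace of $\mathbb R^r$. Define
$$\xi_0=\alpha_0^+,\qquad\xi_{k+1}=(T_{\Lambda_k}\xi_k)^+,\qquad T_\Lambda\xi=\xi+\gamma M_{\Lambda\Lambda}\psi_\Lambda(\xi),$$
where $\Lambda_k$ is the live set of $\xi_k$. Dead coordinates of $\xi_k$ remain zero.

Let $F_0$ be the supremum of $F(\xi_0)$. We claim that $\|\xi_k-\xi_0\|\le3\sqrt{S(F_0+1)}$ for $k\gamma\le S$. Suppose this holds so far. For small $\gamma_*$, each application of $T_{\Lambda_k}$ lowers $F$ by at least $\frac\gamma4\|\psi_{\Lambda_k}(\xi_k)\|^2$. Taking positive parts changes $F$ by $O(\gamma)$, at no more than $r$ steps. Hence
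$$\gamma\sum_k\|\psi_{\Lambda_k}(\xi_k)\|^2\le4(F_0+1).$$
The Cauchy–Schwarz inequality and $\|M\|\le3/2$ close the induction. All derivatives of $F$ below are thus taken in a fixed ball.

**Step 2: bounded densities.** Let $\varrho_k$ be the supremum, over $\Lambda$, of the density on $\mathbb R^\Lambda$ of the law of $\xi_k$ restricted to the event $\Lambda_k=\Lambda$. Then $\varrho_0\le C$.

On the fixed ball, $T_\Lambda$ is injective with Jacobian determinant at least $1-C\gamma$. So it multiplies densities by at most $1+C\gamma$. A coordinate that dies lands in $[-C\gamma,0]$, and integrating it out contributes a factor $C\gamma$. Summing over the possible previous live sets gives $\varrho_{k+1}\le(1+C\gamma)\varrho_k$. Thus $\xi_k$ and $T_{\Lambda_k}\xi_k$ have densities at most $C$ on each such event, for $k\gamma\le S$.

**Step 3: revival is unlikely.** As long as $\alpha_k^+=\xi_k$, the live coordinates of $\alpha_k$ are updated by $T_{\Lambda_k}$. Each dead coordinate moves by at most $C\gamma\delta$ per step, and so by at most $C_2\delta$ in total.

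Exclude the event that $[-C_2\delta,0]$ contains a $G$-coordinate of $\alpha_0$, or a coordinate in $G\cap\Lambda_k$ of some $T_{\Lambda_k}\xi_k$. By Step 2, this event has probability at most $C\delta/\gamma$. Outside it no coordinate revives, so by induction
$$\alpha_k^+=\xi_k,\qquad\alpha_k-\xi_k=\alpha_0-\alpha_0^++O(\gamma). \tag{8}$$

**Step 4: near misses are unlikely.** We use the following consequence of Wongkew (1993). Let $Q$ be a nonzero real polynomial and $0<t\le1$. The points of any unit ball within distance $t$ of $\{Q=0\}$ have volume at most $Ct$, where $C$ depends only on the dimension and the degree.

Let $\gamma\le\nu\le1$. We claim that
$$\Pr\big(\exists\,i\in G,\ k\le S/\gamma:\ \ 0<\xi_{k,i}\le\nu\ \text{ and }\ \psi_i(\xi_k)>0\big)\le C\nu. \tag{9}$$
Fix $i$ and consider the first such $k$. The case $k=0$ has probability at most $C\nu$. For $k\ge1$, put $\Lambda=\Lambda_{k-1}$ and distinguish two cases.

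*Case $\psi_i(\xi_{k-1})>0$.* By minimality $\xi_{k-1,i}>\nu$, and this coordinate fell by at most $C\gamma\delta$. So $\xi_{k-1}$ lies in a slab of width $C\gamma^2$.

*Case $\psi_i(\xi_{k-1})\le0$.* The restriction of $\psi_i$ to $\mathbb R^\Lambda$ is then a nonzero polynomial with a zero on the segment from $\xi_{k-1}$ to $\xi_k$. This segment has length $O(\gamma)$, so $\psi_i(\xi_{k-1})=O(\gamma)$. Its extent in coordinate $i$ is therefore $O(\gamma^2)$.

Stretch coordinate $i$ by the factor $1/\gamma$. The point $\xi_{k-1}$ now lies within $O(\gamma)$ of the zero set, in a region covered by $C\nu/\gamma$ unit balls. By the volume bound, such points have total volume at most $C\nu$. Undoing the stretch gives volume at most $C\nu\gamma$.

By Step 2, each step contributes probability at most $C\nu\gamma$. Summing over the steps proves (9).

**Step 5: comparing the two runs.** Assume $\delta_j\le\gamma_j\le\gamma_*$ for $j=1,2$, and that the event in (9) occurs for neither run. Put
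$$\xi^{(j)}(s)=\xi^{(j)}_{\lfloor s/\gamma_j\rfloor},\qquad \Delta(s)=\|\xi^{(1)}(s)-\xi^{(2)}(s)\|_\infty.$$
Up to and including the first time at which coordinate $i$ is dead in either run,
$$\xi_i^{(j)}(s)=\xi_{0,i}+\int_0^s\psi_i\big(\xi^{(j)}(s')\big)\,ds'+O(\gamma_2).$$
So its two copies differ by at most $C(\gamma_2+\int_0^s\Delta)$.

After that time, one copy is zero. Whenever the other lies in $(0,\nu]$, it has $\psi_i\le0$. Until it exceeds $\nu$, it therefore gains at most $C\gamma_j\delta_j$ per step, and $C\gamma_2$ in total.

Hence there is $C_3\ge1$, independent of $\nu$, such that
$$\Delta(s)\le\Omega(s):=C_3\Big(\gamma_2+\int_0^s\Delta\Big)\qquad\text{as long as }\Omega(s)\le\nu.$$
Choose $\nu=2C_3e^{C_3S}\gamma_2$, which is at most $1$ for small $\gamma_*$. By Grönwall's inequality, the continuous function $\Omega$ does not exceed $\nu/2$ on $[0,S]$. Thus $\Delta\le C\gamma_2$ throughout.

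**Conclusion.** By (8), $\|\alpha^{(1)}_{mk}-\alpha^{(2)}_k\|\le C\gamma_2$ for all $k\gamma_2\le S$, outside an event of probability at most $C(\delta_1/\gamma_1+\delta_2/\gamma_2+\gamma_2)$. The outputs are locally Lipschitz in $\alpha$. So, given $M_1$ and $M_2$, the expected gap is at most
$$C(\delta_1/\gamma_1+\delta_2/\gamma_2+\gamma_2).$$
This bound is trivial if $\delta_j>\gamma_j$ or $\gamma_2>\gamma_*$, because the gap is capped at $1$. Taking expectations and using (2) gives $D\le C\Phi$. ∎

## C PROOF OF THEOREM 3.4

**The network.** With $\chi$ as in Lemma A.2, use these units in the first three hidden layers:
$$\begin{aligned}
&\text{layer 1:}&&z_0=\sigma(\chi-1),\\
&\text{layer 2:}&&z_1=\sigma(w+z_0),\qquad z_2=\sigma(2z_0-1),\\
&\text{layer 3:}&&z_3=\sigma(u+az_1-z_2),\qquad z_4=\sigma(\tfrac12-Wz_1-z_2),\qquad z_5=\sigma(1-z_1+\omega z_2).
\end{aligned}$$
Here $0\le a\le\frac12$, $W\ge0$ and $\omega\ge1$. Route $z_3+z_4+z_5$ to the first output, and set the other parameters as in Lemma A.2, so that $f(x_1)=y_1$. Let $\bar\alpha$ be this point, with $u=w=0$. Let $v$ collect all parameters other than the bias $u$.

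On $x_i$ with $i\ge2$ we have $z_2\ge z_1\ge1$. So $z_3$ and $z_4$ have pre-activations at most $-\frac12$, and $z_5\ge\omega$. Fix $\omega$ so large that $f_1(x_i)>y_{i1}$ for these $i$.

Define the *masked network* by forcing $z_1=0$ on $x_1$. It agrees with the true network near $\bar\alpha$ when $w\le0$. For the masked network, $\bar\alpha$ is a reversal point with $\kappa=1$. Indeed, $\nabla_vf_1(x_1)$ vanishes on the first two layers, and the argument of Lemma A.2 applies to the later ones.

Let $\psi,g,\mu$ refer to the masked network. The $w$-component of $\bar g$ is
$$V=\frac1n\sum_{i\ge2}\big(f_1(x_i)-y_{i1}\big)>0.$$
The force $\psi$ and the masked output on $x_1$ do not depend on $w$. The masked loss does not depend on $a$ or $W$, in a neighborhood whose size is uniform in them. So we may set
$$a=\frac{\mu\tau}{100V},\qquad W=\frac{5V}{4\mu\tau}$$
without affecting $\mu$, $V$ or the constants in $O(\cdot)$.

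**The dynamics.** Assume
$$0<\gamma\le\tau^4,\qquad\|M-I\|\le\tau^2\gamma,\qquad u_0\in J,\qquad\|v_0-(\bar v-2\tau\bar g-\tau V\mathbf e_w)\|\le\tau^2. \tag{10}$$
Thus $w_0=-3\tau V+O(\tau^2)$. We argue by induction over the steps up to time $5\tau$, with the hypothesis $w\le2V\gamma$.

Under this hypothesis, removing the mask changes the activations on $x_1$ by $O(W\gamma)=O(\tau^3)$. The gate becomes $\vartheta=\mathbf 1[u+aw^+>0]$. Since the first layer is off on $x_1$, backpropagation through $z_1$ on this input reaches only the bias $w$.

So all other components of $-\nabla L$ equal $(\vartheta\psi,g)+O(\tau^3)$, and the $u$-component vanishes when $\vartheta=0$. When $w>0$, the $w$-component has the additional term
$$\tfrac1n\big\langle y_1-f(x_1),\ \partial f(x_1)/\partial z_1\big\rangle=-W\big(\psi+O(\tau^2)\big)+O(\tau).$$
Here we used that $y_1-f(x_1)=O(\tau)$, and that $\partial f/\partial z_3$ and $\partial f/\partial z_4$ both equal $\mathbf e_1+O(\tau)$.

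This term is $O(1)$. The derivation of (5) and (6) therefore applies to every coordinate except $w$, now with some $N_s=O(\tau^2\gamma)$. In particular, the weights $a$ and $W$ stay within factors $1+O(\tau)$ of their chosen values. For $w$ we obtain
$$\dot w_s=V-\tfrac54V\,(s/\tau-2)\,\mathbf 1[w>0]+O(\tau).$$
So $w$ first becomes positive at time $3\tau+O(\tau^2)$. From then on it stays in $[-3V\gamma,\,1.1V\gamma]$, which closes the induction.

In every such run, $w_s=\min\{V(s-3\tau),0\}+O(\tau^2)$. The proof of Lemma A.3 therefore applies to the remaining coordinates, and its conclusion holds under (10).

**The depth decides the outcome.** Just after $w$ first becomes positive, it falls by $(\frac14+O(\tau))V\gamma$ per step. Within six steps it reaches $(-0.3V\gamma,0]$, and the next step takes it above $0.6V\gamma$. Consequently:

- $aw^+\le\mu\tau\gamma/80$ at all times;
- $aw^+=0$ before time $2.9\tau$;
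- $aw^+\ge\mu\tau\gamma/200$ at some step at time $3\tau+O(\tau^2)$.

Before time $2.9\tau$ the mask has no effect, so Lemma A.4 holds with the same proof. While the gate is off, $u$ moves by $O(\tau^3\gamma)$ in total. For a run that dies at an admissible step, this gives two conclusions.

(a) If the depth is at least $\mu\tau\gamma/50$, the gate never reopens and the run stays dead.

(b) If the depth lies in $[\mu\tau\gamma/800,\ \mu\tau\gamma/400]$, the gate first reopens at time $3\tau+O(\tau^2)$. By (6), that step raises $u$ by $(1+O(\tau))\mu\tau\gamma$. From then on $u$ is positive and increasing, so the run revives.

**The two grids disagree.** Fix $v_0,M_1,M_2$ so that both runs satisfy (10). Measure lengths in $J$ in units of $\mu\tau\gamma_1$.

There are at least $\tau/(20\gamma_2)$ steps $k$ with $k\gamma_2\in[0.35\tau,0.45\tau]$. For each of them, Lemma A.4 and (a) show that the second run stays dead for all $u_0$ in
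$$\big(\zeta^{(2)}_{k-1},\ \zeta^{(2)}_k-0.03m\big]. \tag{11}$$
These intervals are disjoint, and each has length at least $1.37m$. They lie within the range spanned by the admissible points $\zeta^{(1)}_l$ of the first run.

Consecutive points $\zeta^{(1)}_l$ are at most $1.8$ apart. By Lemma A.4 and (b), within distance $0.003$ to the left of each lies an interval of length $0.001$ on which the first run revives. Each interval (11) therefore contains at least
$$\Big\lfloor\frac{1.37m-0.003}{1.8}\Big\rfloor\ge\Big\lfloor\frac{3m}4\Big\rfloor\ge\frac m2$$
of these reviving intervals. In the original units, the first run revives and the second stays dead on a subset of $J$ of length at least
$$\frac{\tau}{20\gamma_2}\cdot\frac m2\cdot0.001\,\mu\tau\gamma_1=\frac{\mu\tau^2}{40000}.$$

**Conclusion.** By (2), there is $c_1>0$ such that, if $\varepsilon_1\le c_1\gamma_1$, both matrices satisfy the condition in (10) with probability at least $1/2$. If also $\gamma_2\le\tau^4$, the last display and Lemma A.3 give $D\ge c$. Otherwise $\Phi\ge\min\{c_1,\tau^4\}$, and Theorem 3.1 gives $D\ge c$. ∎

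## D PROOF OF PROPOSITION 4.1

With probability tending to one, $\|M-I\|=o(1)$. The gradient grows at most linearly, so the iterates are bounded on bounded intervals of effective time. With the right-hand sides evaluated at the latest iterate,
$$\dot u=\mathbf 1[u>0]\,M_{uu}(1-b-u)-M_{ub}(u^++2b),\qquad\dot b=-(u^++2b)+o(1).$$
On $[0,\frac18]$ we have $b>1.9$, so $\dot u\le-0.89$ while the gate is on. The unit therefore dies by time $\frac18$. Whenever $u\le0$, the loss is $1+b^2\ge1$.

**Large scales.** Suppose $\eta p^{3/2}\to\infty$. Steps 1–3 of Appendix B apply to this loss. With (2), they bound the probability of revival before time $S$ by $C/(\eta p^{3/2})$. Hence $\Pr(L_*\ge1)\to1$.

**Small scales.** Suppose $\eta p^{3/2}\to0$. The entry $M_{ub}$ has each sign with probability $\frac12$. Since $\sqrt p\,M_{ub}$ is asymptotically standard normal, $\gamma/|M_{ub}|\to0$ in probability.

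If $M_{ub}>0$, then after the unit dies each step multiplies $b$ by $1-2\gamma M_{bb}>0$ and decreases $u$. So $L_*\ge1$.

If $M_{ub}<0$, the second term of $\dot u$ is positive while $b>0$, so $u\ge-O(\gamma)$ during that period. The bias falls through $[\frac12,\frac34]$ before time $2$, and this passage takes a time bounded below. During it, $\dot u\ge|M_{ub}|$ whenever $u\le\frac18$. Since $\gamma=o(|M_{ub}|)$, we have $u>0$ at its end.

Afterwards $b$ stays below $\frac34$, because $\dot b<0$ for $b\ge\frac12$. Then $\dot u\ge\frac18-o(1)$ whenever $0<u\le\frac18$, so $u$ stays positive. The rest of the run is gradient descent, with preconditioner $I+o(1)$, on a fixed strongly convex quadratic with minimum value $0$. Thus $L\le Ce^{-c(s-2)}$ for $s\ge2$, with absolute constants. A large enough $S$ gives $L_*\le0.01$. ∎
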